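# The Exact Generalization Exponent of the P-Norm Push

Claude

*Autonomous unpublished manuscript*

**Abstract**

The P-Norm Push ranks examples by minimizing an $\ell_p$-norm of the heights of the negative examples. We determine the worst-case exponent in its generalization bound for every real $p\ge1$ and every ratio of the two class sizes. With $I$ positive and $K$ negative examples, the probability that some $f\in\mathcal F$ has true risk at least $s$ and empirical $\theta$-margin risk at most $r<s$ is at most
$$2\,\mathcal N(\mathcal F,\theta/4)\,\exp\Big[-\min\big\{I\,\mathrm{kl}(r\|s),\;K\,\mathrm{kl}(r^p\|s^p)\big\}\Big].$$
Here $\mathcal N$ is the $L_\infty$ covering number and kl is the binary relative entropy. We prove that the exponent, the linear dependence on $\mathcal N$, and the radius $\theta/4$ are best possible. For $p\ge 2$, the number of negative examples needed for accuracy $\varepsilon$ falls from order $(4/\varepsilon)^{2p}$ in the bound of Rudin (2009) to $\varepsilon^{-p}$, with an asymptotically exact constant. The proof rests on a concavity property of relative entropy under the map $t\mapsto t^p$.

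**Keywords:** ranking, P-Norm Push, generalization bounds, covering numbers, large deviations

## 1. Introduction

A ranked list is usually read from the top, and often no further. An inspector with time for twenty sites needs the first twenty entries to be right. The P-Norm Push (Rudin, 2006, 2009) was designed for such tasks. It charges each negative example the $p$-th power of the fraction of positive examples ranked below it, so that for large $p$ a few high-scoring negatives account for most of the risk. We ask how much data is needed to certify that this risk is small.

The difficulty is that the risk is a nested average. The positive sample enters inside the $p$-th power and the negative sample outside it. Rudin's main theorem allots half of the permitted deviation to each sample and bounds the two halves separately. We show that no such division is necessary. In the worst case, a joint deviation of both samples is no more likely, on the exponential scale, than a deviation of one sample alone. Our confidence bound is therefore the *maximum* of two binomial confidence bounds, each of which is unavoidable.

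The closest earlier result is Theorem 3 of Rudin (2009), and we know of no later sharpening of it for the same risk with general $p$. Li et al. (2014) observed that it can be vacuous for large $p$, and went on to analyze a different criterion. Other criteria for the top of the list were studied by Agarwal (2011) and Boyd et al. (2012). Clémençon et al. (2021) proved uniform deviation bounds for two-sample linear rank statistics over VC classes, under smoothness assumptions. Their criteria include a relative of the P-Norm Push that uses ranks in the pooled sample. Hu et al. (2020) treated general nested averages with a Lipschitz outer function. These last two works give additive deviations of square-root order. Applied to the $p$-th power of a risk near zero, such a deviation again requires order $\varepsilon^{-2p}$ examples.

For $p=1$ the risk is the pairwise misranking error (Agarwal et al., 2005). For one fixed function, the blocking argument of Hoeffding (1963) then gives the exponent $\min\{I,K\}\,\mathrm{kl}(r\|s)$. For integer $p>1$, blocking applies to the U-statistic that compares one negative with $p$ positives, and gives the exponent $\min\{\lfloor I/p\rfloor,K\}\,\mathrm{kl}(r^p\|s^p)$. This imposes the cost $\varepsilon^{-p}$ on both classes, although only the negatives have to pay it.

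We use several familiar tools. Averaging dependent exponential moments is due to Hoeffding (1963). Comparing a function with a cover element at an intermediate margin goes back to Bartlett (1998) and Schapire et al. (1998). Bounds stated by inverting kl are standard in classification (see Langford, 2005).

Section 2 fixes notation and Section 3 states the bound. Section 4 shows that it is tight. Section 5 extends it to sloppy covers, as suggested by Rudin (2009), and Section 6 discusses open problems. The proofs are in Sections 7 to 9.

Our contributions are a finite-sample bound with the exact worst-case exponent under the hypotheses of Rudin's theorem, matching lower bounds, and the entropy inequality that lets us treat the two samples together.

## 2. The Risk for Ranking with a Push

Positive examples $\mathbf x_1,\dots,\mathbf x_I$ are drawn iid from $\mathcal D_+$. Independently, negative examples $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_K$ are drawn iid from $\mathcal D_-$. Both distributions are arbitrary distributions on a space $\mathcal X$. Fix a real $p\ge1$. For a pairwise loss $\phi:\mathcal X\times\mathcal X\to[0,1]$, define
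$$R(\phi):=\Big(\mathbb E_{\tilde{\mathbf x}\sim\mathcal D_-}\big(\mathbb E_{\mathbf x\sim\mathcal D_+}\phi(\mathbf x,\tilde{\mathbf x})\big)^p\Big)^{1/p},\qquad
\hat R(\phi):=\Bigg(\frac1K\sum_{k=1}^K\Big(\frac1I\sum_{i=1}^I\phi(\mathbf x_i,\tilde{\mathbf x}_k)\Big)^p\Bigg)^{1/p}.$$
For a scoring function $f:\mathcal X\to\mathbb R$, let $\phi_{f,\theta}(\mathbf x,\tilde{\mathbf x}):=\mathbf 1_{[f(\mathbf x)-f(\tilde{\mathbf x})\le\theta]}$. The true risk and the empirical margin risk of $f$ are
$$R(f):=R(\phi_{f,0}),\qquad \hat R_\theta(f):=\hat R(\phi_{f,\theta}).$$
In Rudin's notation these are $R^{\rm true}_{p,\mathbf 1}(f)$ and $R^{\rm empirical}_{p,\mathbf 1,\theta}(f)$.

For a class $\mathcal F$ of scoring functions, $\mathcal N(\mathcal F,\alpha)$ is the least number of closed sup-norm balls of radius $\alpha$ that cover $\mathcal F$. We write $R_{\min}:=\inf_{f\in\mathcal F}R(f)$. All functions are measurable, and probabilities of unions over $\mathcal F$ are outer probabilities where necessary.

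Theorem 3 of Rudin (2009) states that the probability that $R(f)\ge\hat R_\theta(f)+\varepsilon$ for some $f\in\mathcal F$ is at most
$$2\mathcal N\Big(\mathcal F,\frac{\varepsilon\theta}8\Big)\left(\exp\Big[-2K\max\Big\{\frac{\varepsilon^2}{16}R_{\min}^{2(p-1)},\Big(\frac\varepsilon4\Big)^{2p}\Big\}\Big]+\exp\Big[-\frac{\varepsilon^2}8I+\ln K\Big]\right).\tag{1}$$

## 3. A Generalization Bound with the Exact Exponent

Let $\mathrm{kl}(a\|b):=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$, with the usual conventions at 0 and 1. For $r,s\in[0,1]$ define
$$\mathcal E(r,s):=\begin{cases}\min\big\{I\,\mathrm{kl}(r\|s),\;K\,\mathrm{kl}(r^p\|s^p)\big\}&\text{if }r<s,\\0&\text{if }r\ge s.\end{cases}$$
This function is nonincreasing in $r$ and nondecreasing in $s$.

**Theorem 1** *(Generalization Bound) For all $p\ge1$, $\theta>0$ and $\Lambda>0$,*
$$\mathbb P\Big\{\exists f\in\mathcal F:\ \mathcal E\big(\hat R_\theta(f),R(f)\big)\ge\Lambda\Big\}\le2\,\mathcal N(\mathcal F,\theta/4)\,e^{-\Lambda}.$$

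To read this as a confidence bound, let $U(a,\kappa):=\sup\{b\in[a,1]:\mathrm{kl}(a\|b)\le\kappa\}$ and
$$b_\Lambda(r):=\max\Big\{U(r,\Lambda/I),\ U(r^p,\Lambda/K)^{1/p}\Big\}.$$
The function $b_\Lambda$ is nondecreasing, and $\mathcal E(r,s)<\Lambda$ implies $s\le b_\Lambda(r)$. Take $\Lambda=\ln\big(2\mathcal N(\mathcal F,\theta/4)/\delta\big)$. Then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$R(f)\le b_\Lambda\big(\hat R_\theta(f)\big)\le\max\Bigg\{\Big(\hat R_\theta(f)^{1/2}+\sqrt{\Lambda/I}\Big)^2,\ \Big(\hat R_\theta(f)^{p/2}+\sqrt{\Lambda/K}\Big)^{2/p}\Bigg\}.\tag{2}$$
The last step uses $\mathrm{kl}(a\|b)\ge(\sqrt b-\sqrt a)^2$. In particular, a function with no margin errors has risk at most $\max\{\Lambda/I,(\Lambda/K)^{1/p}\}$.

The following consequence has the same form as (1).

**Corollary 2** *Let $0<\varepsilon\le1$ and $\rho:=\max\{\varepsilon,R_{\min}\}$. The probability that $R(f)\ge\hat R_\theta(f)+\varepsilon$ for some $f\in\mathcal F$ is at most*
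$$\begin{aligned}&2\,\mathcal N(\mathcal F,\theta/4)\exp\big[-\varepsilon^2\min\{2I,\ \rho^{p-2}K\}\big]&&\text{if }p\ge2,\\
&2\,\mathcal N(\mathcal F,\theta/4)\exp\big[-\varepsilon^2\min\{2I,\ K/2\}\big]&&\text{if }1\le p<2.\end{aligned}$$

This improves each part of (1). The covering radius no longer shrinks with $\varepsilon$. The coefficient of $I$ is 16 times larger, and the term $\ln K$ is gone. The coefficient of $K$ in (1) is at most $\varepsilon^2\rho^{2p-2}/8$, so ours is larger by a factor of at least $8\rho^{-p}$ for $p\ge2$, and at least 4 for $p<2$. Table 1 gives some values.

| $p$ | $R_{\min}$ | Bound (1) | Corollary 2 |
|---|---|---|---|
| 2 | 0 | $1.3\times10^{6}$ | 100 |
| 4 | 0 | $3.3\times10^{12}$ | 10,000 |
| 4 | 0.2 | $1.25\times10^{7}$ | 2,500 |
| 8 | 0.5 | $1.3\times10^{7}$ | 6,400 |

Table 1: Number of negative examples needed per unit of exponent, for $\varepsilon=0.1$.

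## 4. Tightness of the Bound

Fix $p,\theta,I,K$ and an integer $N\ge1$. Define the worst-case failure probability
$$\Psi(r,s):=\sup\ \mathbb P\big\{\exists f\in\mathcal F:\ R(f)\ge s,\ \hat R_\theta(f)\le r\big\},$$
where the supremum is over all $\mathcal X,\mathcal D_+,\mathcal D_-,\mathcal F$ with $\mathcal N(\mathcal F,\theta/4)\le N$.

**Theorem 3** *(Matching Lower Bound) Let $0\le r<s<1$, and let*
$$\mathcal E':=\min\Big\{I\,\mathrm{kl}\Big(\frac{\lfloor Ir\rfloor}I\Big\|s\Big),\ K\,\mathrm{kl}\Big(\frac{\lfloor Kr^p\rfloor}K\Big\|s^p\Big)\Big\}.$$
*Then*
$$\frac12\min\Bigg\{1,\ \frac{Ne^{-\mathcal E'}}{\sqrt{2\pi}\,(1+\sqrt{2\mathcal E'})}\Bigg\}\ \le\ \Psi(r,s)\ \le\ \min\big\{1,\ 2Ne^{-\mathcal E(r,s)}\big\}.$$
*Consequently, for fixed $p,r,s$ and uniformly in $I,K,N$,*
$$\ln\Psi(r,s)=\min\{0,\ \ln N-\mathcal E(r,s)\}+O\big(\ln(2+\mathcal E(r,s))\big).$$

This also identifies the constants in the sample complexity. For $p\ge2$, Corollary 2 gives accuracy $\varepsilon$ with confidence $1-\delta$ as soon as
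$$I\ge\frac{\ln(2N/\delta)}{2\varepsilon^2}\quad\text{and}\quad K\ge\frac{\ln(2N/\delta)}{\varepsilon^p}.$$
Conversely, fix $\varepsilon<1/2$, and let $N/\delta\to\infty$ with $\delta\le1/4$. Apply Theorem 3 at $(r,s)=(\frac12,\frac12+\varepsilon)$ and at $(0,\varepsilon)$. It shows that the same guarantee can hold for all problems only if
$$I\ge(1-o(1))\frac{\ln(N/\delta)}{-\frac12\ln(1-4\varepsilon^2)}\quad\text{and}\quad K\ge(1-o(1))\frac{\ln(N/\delta)}{-\ln(1-\varepsilon^p)}.$$
As $\varepsilon\to0$, these denominators are asymptotic to $2\varepsilon^2$ and $\varepsilon^p$.

The power of $\rho$ in Corollary 2 is correct as well. The examples that prove Theorem 3 have $R_{\min}=s$, and the inequality $\mathrm{kl}(a\|b)\le(b-a)^2/(b(1-b))$ gives $\mathrm{kl}((s-\varepsilon)^p\|s^p)\le p^2\varepsilon^2s^{p-2}/(1-s^p)$.

Finally, a cover of any larger radius gives no guarantee at all.

**Proposition 4** *For every $\alpha>\theta/4$ there are $\mathcal D_+$, $\mathcal D_-$ and a class with $\mathcal N(\mathcal F,\alpha)=1$ such that, on every training set, some $f\in\mathcal F$ has $\hat R_\theta(f)=0$ and $R(f)=1$.*

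## 5. A Variation for Combinations of Weak Rankers

The sup-norm covering number of the convex hull of $n$ weak rankers can be exponential in $n$. Rudin (2009, Section 4) suggested trying the sloppy covers of Schapire et al. (1998) and Rudin and Schapire (2009) in its place. Our argument accommodates them.

Call $\mathcal G$ an *$(\alpha,\eta)$-sloppy cover* of $\mathcal F$ if, for every $f\in\mathcal F$ and every distribution $\mu$ on $\mathcal X$, some $g\in\mathcal G$ satisfies $\mu\{|f-g|>\alpha\}\le\eta$.

**Theorem 5** *Let $\mathcal G$ be a fixed finite $(\theta/4,\eta)$-sloppy cover of $\mathcal F$. Put $\gamma:=2(p+1)\eta$ and $\Lambda:=\ln(2|\mathcal G|/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)^p\le b_\Lambda\Big(\min\{1,\hat R_\theta(f)^p+\gamma\}^{1/p}\Big)^p+\gamma.$$

Suppose $\mathcal F$ is the convex hull of $n$ weak rankers with values in $[0,1]$. Following Schapire et al. (1998), draw $M$ weak rankers independently according to the weights of $f$, and let $g$ be their average. At each point of $\mathcal X$, Hoeffding's inequality bounds the probability that $|f-g|>\theta/4$ by $2e^{-M\theta^2/8}$. Integrating over $\mu$ shows that the at most $n^M$ possible averages form a sloppy cover with this value of $\eta$.

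Theorem 5 therefore applies with $\gamma=1/K$ and
$$\Lambda=\big\lceil8\theta^{-2}\ln(4(p+1)K)\big\rceil\ln n+\ln(2/\delta).$$
By the bound on $b_\Lambda$ in (2), every combination with no margin errors has risk $O\big(\Lambda/I+(\Lambda/K)^{1/p}\big)$. The dependence on $n$ is only logarithmic.

## 6. Discussion and Open Problems

### 6.1 Other Price Functions

One might expect the same theorem for every convex price $g:[0,1]\to[0,1]$, with exponent $\min\{I\,\mathrm{kl}(r\|s),K\,\mathrm{kl}(g(r)\|g(s))\}$. This is false.

Take $g(z)=\max\{2z-1,0\}$, $r=1/2$, $s=3/4$ and $I=5K$. The proposed exponent is $K\ln2>0.69K$. Let a positive example score 0 with probability $3/5$, and 2 otherwise. Let a negative example score 1 with probability $5/8$, and 3 otherwise. The expected price is $\frac58\cdot\frac15+\frac38=g(s)$. The empirical price equals $g(r)=0$ with probability
$$(5/8)^K\;\mathbb P\{\mathrm{Bin}(5K,3/5)\le5K/2\}.$$
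As $K\to\infty$, the exponent of this probability is asymptotic to $K\big(\ln\frac85+5\,\mathrm{kl}(\frac12\|\frac35)\big)<0.58K$.

For this price, a joint deviation of the two samples is thus exponentially more likely than the formula allows. It would be interesting to characterize the prices for which the formula is valid.

### 6.2 Remaining Gaps

Apart from rounding, the two sides of Theorem 3 differ by a factor of order $1+\sqrt{\mathcal E}$, and we have not determined the exact prefactor. Like (1), our bound is one-sided, and we leave open the exact exponent for overestimating the risk. Our lower bounds concern uniform generalization bounds. The best excess risk attainable by an arbitrary learning algorithm is a separate question.

## 7. Proof of Theorem 1 and Corollary 2

Most of the work lies in the following bound for a single loss.

**Theorem 6** *For every $\phi:\mathcal X\times\mathcal X\to[0,1]$ and every $r\in[0,1]$,*
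$$\mathbb P\{\hat R(\phi)\le r\}\le2\exp\big[-\mathcal E(r,R(\phi))\big].$$

The plan is as follows. Given the negative sample, Lemma 10 shows that, except with probability $e^{-I\kappa}$, the positive sample does no more damage than lowering every height by relative entropy $\kappa$. Lemma 9 shows that if $\kappa$ is a given fraction of $\mathrm{kl}(r\|s)$, this lowering accounts for at most the same fraction of $\mathrm{kl}(r^p\|s^p)$. The negative sample has to pay for the rest. Lemmas 7 and 8 supply the calculus behind Lemma 9.

### 7.1 An Entropy Inequality

For $0<z<1$ define
$$W(z):=\frac{1-z^p}{1-z},\qquad\sigma(z):=\frac{zW'(z)}{W(z)}=\frac z{1-z}-\frac{pz^p}{1-z^p},\qquad c(z):=\frac{pz^{p-1}}{W(z)}.$$
By continuity, $\sigma(0)=0$, $W(1)=p$ and $\sigma(1)=q:=(p-1)/2$. Writing $z=e^{-2x}$ and using $\sinh px\ge p\sinh x$, we find
$$z\sigma'(z)=\frac1{4\sinh^2x}-\frac{p^2}{4\sinh^2px}\ge0.$$
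So $\sigma$ is nondecreasing, with values in $[0,q]$. Integrating $\sigma(z)/z$ gives
$$W(b)/W(a)\le(b/a)^{\sigma(b)}\qquad\text{for }0<a<b\le1.\tag{3}$$
The definitions also give
$$1-c(z)=\frac{1-z}z\,\sigma(z)\ge0.\tag{4}$$
We write $(a)_+:=\max\{a,0\}$.

**Lemma 7** *For $0<t<h<1$ and $z=t/h$,*
$$(1-z)\big(\sigma(z)-\sigma(h)\big)_++c(z)\frac{W(h)}{W(t)}\le1.$$

**Proof** By (3), the left side is at most $J(\sigma(h))$, where
$$J(a):=(1-z)(\sigma(z)-a)_++c(z)z^{-a}.$$
Since $J$ is convex, it suffices to check $a=0$ and $a=q$. By (4), $J(0)=z(1-c(z))+c(z)\le1$. By (3), $J(q)=z^qW(1)/W(z)\le1$. ■

The next lemma is the step that uses the specific form of the price function.

**Lemma 8** *Let $G(t,h):=\mathrm{kl}(t\|h)$ and $H(t,h):=\mathrm{kl}(t^p\|h^p)$.*

*(a) For fixed $t\in(0,1)$, the ratio $H(t,h)/G(t,h)$ is nondecreasing in $h\in(t,1)$.*

*(b) For fixed $\kappa>0$, the function $\Phi_\kappa(u):=H\big(u^{1/p},U(u^{1/p},\kappa)\big)$ is concave on $[0,1)$.*

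**Proof** For $0<t<h<1$, put
$$z:=\frac th,\qquad B:=\ln\frac{h(1-t)}{t(1-h)}>0,\qquad A:=\ln\frac{h^p(1-t^p)}{t^p(1-h^p)},\qquad m:=ph^{p-1}\frac{W(z)}{W(h)}.$$
Differentiation gives
$$\partial_tG=-B,\qquad\partial_hG=\frac{1-z}{1-h}>0,\qquad\partial_tH=-pt^{p-1}A,\qquad\partial_hH=m\,\partial_hG.\tag{5}$$

(a) We have $h\,\partial_h\ln m=p-1-\sigma(z)-\sigma(h)\ge0$, so $m$ is nondecreasing in $h$. Both $G$ and $H$ vanish at $h=t$. By (5), $H/G$ is therefore the average of $m(t,\cdot)$ over $(t,h)$ with the positive weight $\partial_hG(t,\cdot)$. Such an average is nondecreasing in $h$.

(b) Let $t=u^{1/p}$ and $h=U(t,\kappa)$. Then $h$ is the unique solution of $G(t,h)=\kappa$ in $(t,1)$. It is continuous in $t\in[0,1)$, and smooth on $(0,1)$ by the implicit function theorem. So it suffices to show that $\Phi_\kappa'(t^p)$ is nonincreasing in $t\in(0,1)$.

Let a dot denote $t\,\frac d{dt}$ along this curve. From the definition of $B$,
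$$e^B-1=\frac{1-z}{z(1-h)},\qquad1-e^{-B}=\frac{1-z}{1-t}.\tag{6}$$
By (5) and (6),
$$\beta:=\frac{\dot h}h=\frac{Bz(1-h)}{1-z}=\frac B{e^B-1}\in(0,1),\qquad\frac{\dot z}z=1-\beta.\tag{7}$$
Again by (5),
$$\Phi_\kappa'(u)=QB-A,\qquad\text{where}\quad Q:=\frac m{pt^{p-1}}=\frac{z^{1-p}W(z)}{W(h)}=\frac p{c(z)W(h)}>0.$$
We differentiate $Q$, $B$ and $A$ in turn:
$$\frac{\dot Q}Q=(1-\beta)\big(1-p+\sigma(z)\big)-\beta\sigma(h),\qquad\dot B=\frac\beta{1-h}-\frac1{1-t},$$
$$\frac{\dot A}Q=\frac1Q\Big(\frac{p\beta}{1-h^p}-\frac p{1-t^p}\Big)=\frac{c(z)\beta}{1-h}-\frac{c(z)W(h)}{(1-t)W(t)}.$$
Put $T:=1-c(z)W(h)/W(t)$. Using (4) and (7),
$$\dot B-\frac{\dot A}Q=\frac{\beta(1-c(z))}{1-h}-\frac T{1-t}=B\sigma(z)-\frac T{1-t}.$$
Adding $B\dot Q/Q$, we obtain
$$\frac{\dot QB+Q\dot B-\dot A}Q=B(1-\beta)\big(2\sigma(z)-(p-1)\big)+B\beta\big(\sigma(z)-\sigma(h)\big)-\frac T{1-t}.\tag{8}$$
The first term on the right is nonpositive because $\sigma\le q$. For the second, note that $B^2\le4\sinh^2(B/2)=(e^B-1)(1-e^{-B})$. With (6) and (7), this gives $0<B\beta\le(1-z)/(1-t)$. Hence (8) is at most
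$$\frac{(1-z)(\sigma(z)-\sigma(h))_+-T}{1-t},$$
which is nonpositive by Lemma 7. ■

**Lemma 9** *Let $0<r<s<1$ and $0<\kappa\le\mathrm{kl}(r\|s)$. Suppose that $0\le t_k\le h_k<1$ and $\mathrm{kl}(t_k\|h_k)\le\kappa$ for $k=1,\dots,K$, and that $\frac1K\sum_kt_k^p=r^p$. Then*
$$\frac1K\sum_{k=1}^K\mathrm{kl}(t_k^p\|h_k^p)\le\frac\kappa{\mathrm{kl}(r\|s)}\,\mathrm{kl}(r^p\|s^p).$$

**Proof** Since $t_k\le h_k\le U(t_k,\kappa)$, the $k$-th summand is at most $\Phi_\kappa(t_k^p)$. By Lemma 8(b) and Jensen's inequality, the average is at most $\Phi_\kappa(r^p)=H(r,h)$, where $h:=U(r,\kappa)$. Here $r<h\le s$ and $G(r,h)=\kappa$. Lemma 8(a) gives $H(r,h)\le\kappa H(r,s)/G(r,s)$. ■

### 7.2 Combining the Two Samples

We will use the variational formula for relative entropy. For $u,v\in[0,1]$ and real $\lambda$,
$$-\lambda u-\ln(1-v+ve^{-\lambda})\le\mathrm{kl}(u\|v),\tag{9}$$
with equality if $0<u,v<1$ and $\lambda=\ln\frac{v(1-u)}{u(1-v)}$.

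Fix $\phi$ with $\sup\phi<1$, and let $S_-$ denote the negative sample. The true and empirical heights of its $k$-th element are
$$h_k:=\mathbb E_{\mathbf x\sim\mathcal D_+}\phi(\mathbf x,\tilde{\mathbf x}_k)<1,\qquad\hat h_k:=\frac1I\sum_{i=1}^I\phi(\mathbf x_i,\tilde{\mathbf x}_k).$$
For $\kappa\ge0$, define the lowered heights and their norm by
$$t_k(\kappa):=\min\{t\in[0,h_k]:\mathrm{kl}(t\|h_k)\le\kappa\},\qquad\tau(\kappa):=\Big(\frac1K\sum_kt_k(\kappa)^p\Big)^{1/p}.$$
These depend on the data only through $S_-$. They are continuous and nonincreasing in $\kappa$, and $t_k(0)=h_k$. The next lemma controls all the heights together, without a union bound over $k$.

**Lemma 10** *Fix $S_-$. If $\kappa>0$ and $\tau(\kappa)>0$, then $\mathbb P\{\hat R(\phi)\le\tau(\kappa)\mid S_-\}\le e^{-I\kappa}$.*

**Proof** Write $t_k=t_k(\kappa)$. In this proof, sums run over the nonempty set of $k$ with $t_k>0$. For these $k$ we have $t_k<h_k$ and $\mathrm{kl}(t_k\|h_k)=\kappa$. Put
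$$B_k:=\ln\frac{h_k(1-t_k)}{t_k(1-h_k)}>0,\qquad Y_k:=IB_k(t_k-\hat h_k).$$
For $y\in[0,1]$, convexity gives $e^{-B_ky}\le1-y+ye^{-B_k}$. By the independence of the positive examples and the equality case of (9),
$$\mathbb E\big[e^{Y_k}\mid S_-\big]\le\Big(e^{B_kt_k}\big(1-h_k+h_ke^{-B_k}\big)\Big)^I=e^{-I\kappa}.$$
Choose weights $w_k$ proportional to $t_k^{p-1}/B_k$ and summing to 1. If $\hat R(\phi)\le\tau(\kappa)$, Hölder's inequality gives $\sum_kt_k^{p-1}\hat h_k\le\sum_kt_k^p$, that is, $\sum_kw_kY_k\ge0$. Jensen's inequality then gives $\sum_kw_ke^{Y_k}\ge1$. This last sum has conditional expectation at most $e^{-I\kappa}$, so Markov's inequality completes the proof. ■

**Proof** *(Of Theorem 6)* Let $s:=R(\phi)$. There is nothing to prove if $r\ge s$. The case $r=0$ follows by letting $r\downarrow0$. We may also assume $\sup\phi<1$, since we can apply the result to $(1-\eta)\phi$ and $(1-\eta)r$ and then let $\eta\downarrow0$. Thus $0<r<s<1$. Put
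$$\kappa_0:=\mathrm{kl}(r\|s),\quad D:=\mathrm{kl}(r^p\|s^p),\quad\mathcal E:=\min\{I\kappa_0,KD\},\quad\lambda:=\ln\frac{s^p(1-r^p)}{r^p(1-s^p)}>0,$$
and
$$V:=\prod_{k=1}^K\frac{1-h_k^p+h_k^pe^{-\lambda}}{1-s^p+s^pe^{-\lambda}}.$$
The $h_k^p$ are independent with mean $s^p$, so $\mathbb EV=1$. It is therefore enough to prove that, for every $S_-$,
$$\mathbb P\{\hat R(\phi)\le r\mid S_-\}\le e^{-\mathcal E}(1+V).\tag{10}$$

*Case 1: $\tau(\kappa_0)\ge r$.* Lemma 10 bounds the left side of (10) by $e^{-I\kappa_0}\le e^{-\mathcal E}$.

*Case 2: $\tau(\kappa_0)<r$.* If $\tau(0)\le r$, set $\kappa:=0$. Otherwise choose $\kappa\in(0,\kappa_0)$ with $\tau(\kappa)=r$. With $t_k=t_k(\kappa)$, we have
$$\mathbb P\{\hat R(\phi)\le r\mid S_-\}\le e^{-I\kappa},\qquad\frac1K\sum_kt_k^p\le r^p,\qquad\frac1K\sum_k\mathrm{kl}(t_k^p\|h_k^p)\le\frac\kappa{\kappa_0}D.$$
For $\kappa=0$ these statements are immediate, and for $\kappa>0$ they follow from Lemmas 10 and 9.

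Apply (9) to each numerator of $V$, with $u=t_k^p$ and $v=h_k^p$. Apply its equality case to each denominator, with $u=r^p$ and $v=s^p$. This gives
$$\ln V\ge\sum_{k=1}^K\Big(-\lambda t_k^p-\mathrm{kl}(t_k^p\|h_k^p)\Big)+K(\lambda r^p+D)\ge KD\Big(1-\frac\kappa{\kappa_0}\Big).$$
Hence
$$I\kappa+\ln V\ge\frac\kappa{\kappa_0}\,I\kappa_0+\Big(1-\frac\kappa{\kappa_0}\Big)KD\ge\mathcal E.$$
So $e^{-I\kappa}\le e^{-\mathcal E}V$, which proves (10). ■

### 7.3 Passing to the Class

**Proof** *(Of Theorem 1)* We first show that every fixed $\phi$ satisfies
$$\mathbb P\big\{\mathcal E(\hat R(\phi),R(\phi))\ge\Lambda\big\}\le2e^{-\Lambda}.\tag{11}$$
If $R(\phi)\in\{0,1\}$, then $\hat R(\phi)=R(\phi)$ almost surely and the probability is zero. Otherwise $\mathcal E(\cdot,R(\phi))$ is continuous and nonincreasing. The set on which it is at least $\Lambda$ is then either empty or an interval $[0,r^*]$. In the latter case, apply Theorem 6 at $r^*$.

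Now fix a minimal cover of $\mathcal F$ of radius $\theta/4$. If $f$ lies in the ball with center $g$, the score differences of $f$ and $g$ on any pair are within $\theta/2$ of each other. Therefore
$$\phi_{f,0}\le\phi_{g,\theta/2}\le\phi_{f,\theta}.\tag{12}$$
It follows that $R(f)\le R(\phi_{g,\theta/2})$ and $\hat R(\phi_{g,\theta/2})\le\hat R_\theta(f)$. By the monotonicity of $\mathcal E$,
$$\mathcal E\big(\hat R_\theta(f),R(f)\big)\le\mathcal E\big(\hat R(\phi_{g,\theta/2}),R(\phi_{g,\theta/2})\big).$$
Summing (11) over the centers proves the theorem. ■

**Proof** *(Of Corollary 2)* Let $\chi(y):=1-y+y\ln y$, which decreases on $[0,1]$. For $a<b$ we have $(1-a)\ln\frac{1-a}{1-b}\ge b-a$, and so $\mathrm{kl}(a\|b)\ge b\,\chi(a/b)$. For $x\in[0,1]$,
$$\chi(x)\ge\tfrac12(1-x)^2\qquad\text{and}\qquad\chi(x^2)\ge(1-x)^2.$$
The first inequality holds because $\chi(1)=\chi'(1)=0$ and $\chi''\ge1$. The second follows from $x\ln x\ge x-1$.

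Suppose $s:=R(f)$ and $r:=\hat R_\theta(f)$ satisfy $s-r\ge\varepsilon$. Then $\rho\le s\le1$, and
$$\mathrm{kl}(r^p\|s^p)\ge s^p\chi\big((r/s)^p\big)\ge\begin{cases}s^{p-2}(s-r)^2\ge\rho^{p-2}\varepsilon^2&\text{if }p\ge2,\\ \frac12s^{p-2}(s-r)^2\ge\frac12\varepsilon^2&\text{if }1\le p<2.\end{cases}$$
Pinsker's inequality gives $\mathrm{kl}(r\|s)\ge2\varepsilon^2$. Apply Theorem 1 with $\Lambda$ equal to the resulting lower bound on $\mathcal E(r,s)$. ■

## 8. Proof of Theorem 3 and Proposition 4

We need a lower bound on binomial tails. Let $Z$ be standard normal. Zubkov and Serov (2013) prove that, for $0<b<1$ and integers $1\le j<nb$,
$$\mathbb P\{\mathrm{Bin}(n,b)\le j\}\ge\mathbb P\Big\{Z\ge\sqrt{2n\,\mathrm{kl}(j/n\|b)}\Big\}.$$
Combining this with the standard estimate $\mathbb P\{Z\ge x\}\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$ yields
$$\mathbb P\{\mathrm{Bin}(n,b)\le j\}\ge\frac{e^{-L}}{\sqrt{2\pi}\,(1+\sqrt{2L})},\qquad L:=n\,\mathrm{kl}(j/n\|b).\tag{13}$$
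This also holds for $j=0$, where the left side equals $e^{-L}$.

**Proof** *(Of Theorem 3)* The upper bound is Theorem 1 with $\Lambda=\mathcal E(r,s)$. For the lower bound we give two problems on $\mathcal X=\{0,1\}^N\cup\{*\}$, each with $\mathcal F=\{f_1,\dots,f_N\}$. Write $\mathbf x(j)$ for the $j$-th coordinate of $\mathbf x$.

*Only the positives are random.* Let $\mathcal D_-$ be the point mass at $*$, and let $\mathcal D_+$ have independent Bernoulli($s$) coordinates. Set $f_j(*)=0$ and $f_j(\mathbf x)=2\theta(1-\mathbf x(j))$. Then $R(f_j)=s$ for all $j$, and the variables $I\hat R_\theta(f_j)$ are independent $\mathrm{Bin}(I,s)$.

*Only the negatives are random.* Let $\mathcal D_+$ be the point mass at $*$, and let $\mathcal D_-$ have independent Bernoulli($s^p$) coordinates. Set $f_j(*)=2\theta$ and $f_j(\mathbf x)=2\theta\,\mathbf x(j)$. Again $R(f_j)=s$ for all $j$, and now the variables $K\hat R_\theta(f_j)^p$ are independent $\mathrm{Bin}(K,s^p)$.

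Choose the problem that corresponds to the smaller term in $\mathcal E'$. By (13), the $N$ independent events $\{\hat R_\theta(f_j)\le r\}$ each have probability at least
$$\omega:=\frac{e^{-\mathcal E'}}{\sqrt{2\pi}\,(1+\sqrt{2\mathcal E'})}.$$
Hence $\Psi(r,s)\ge1-e^{-N\omega}\ge\frac12\min\{1,N\omega\}$.

For the last assertion, fix $0\le a<b<1$. The sequence $n\big[\mathrm{kl}(\lfloor na\rfloor/n\|b)-\mathrm{kl}(a\|b)\big]$ is nonnegative and bounded in $n$. Indeed, it vanishes if $a=0$, and otherwise $\mathrm{kl}(\cdot\|b)$ is differentiable at $a$. So $\mathcal E'-\mathcal E(r,s)$ lies between 0 and a constant that depends only on $p,r,s$. Taking logarithms of the two bounds finishes the proof. ■

**Proof** *(Of Proposition 4)* Let $\mathcal X=[0,1]\cup[2,3]$, with $\mathcal D_+$ uniform on the first interval and $\mathcal D_-$ uniform on the second. Let $g$ equal $\alpha$ on the first interval and $-\alpha$ on the second. Let $\mathcal F$ consist of the functions $2g\,\mathbf 1_C$ for finite sets $C\subset\mathcal X$.

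Each of these functions is at distance $\alpha$ from $g$, so $\mathcal N(\mathcal F,\alpha)=1$. Each vanishes almost everywhere, so its true risk is 1. If $C$ is the training set, every positive-negative training pair has margin $4\alpha>\theta$. ■

## 9. Proof of Theorem 5

By (11) and a union bound, with probability at least $1-\delta$,
$$R(\phi_{g,\theta/2})\le b_\Lambda\big(\hat R(\phi_{g,\theta/2})\big)\quad\text{for all }g\in\mathcal G.\tag{14}$$
Fix a training set on which (14) holds, and let $\hat{\mathcal D}_+$ and $\hat{\mathcal D}_-$ be its empirical distributions. Given $f\in\mathcal F$, apply the definition of a sloppy cover to
$$\mu:=\frac{p\mathcal D_++\mathcal D_-+p\hat{\mathcal D}_++\hat{\mathcal D}_-}{2(p+1)}.$$
We obtain $g\in\mathcal G$ such that $C:=\{|f-g|>\theta/4\}$ satisfies
$$p\mathcal D_+(C)+\mathcal D_-(C)\le\gamma\qquad\text{and}\qquad p\hat{\mathcal D}_+(C)+\hat{\mathcal D}_-(C)\le\gamma.$$

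The inequalities (12) hold for every pair with both points outside $C$. So for a negative point outside $C$, the true height under $\phi_{f,0}$ exceeds the true height under $\phi_{g,\theta/2}$ by at most $\mathcal D_+(C)$. The excess in their $p$-th powers is then at most $p\mathcal D_+(C)$. For a negative point in $C$, the excess is at most 1. Averaging over negative points, and repeating the argument for the empirical distributions, we get
$$R(f)^p\le R(\phi_{g,\theta/2})^p+\gamma,\qquad\hat R(\phi_{g,\theta/2})^p\le\hat R_\theta(f)^p+\gamma.$$
The theorem follows from (14), since $b_\Lambda$ is nondecreasing and $\hat R(\phi_{g,\theta/2})\le1$. ■

## 10. Conclusions

The worst-case generalization of the P-Norm Push is governed by two coin-tossing experiments: $I$ tosses with bias $R$, and $K$ tosses with bias $R^p$. The exponent is that of the experiment more likely to mislead, and the interaction between the samples costs at most a factor of 2 over its Chernoff bound. For $p\geq 2$ and small $\varepsilon$, each unit of complexity requires about $1/(2\varepsilon^2)$ positive examples and $\varepsilon^{-p}$ negative examples. The worst-case cost of a stronger push thus falls entirely on the negative class.
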